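# Exact diff-separation and difference graph discovery with few equality tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference DAG of two linear structural causal models records the direct effects that change between two environments. Bystrova and Devijver recover its skeleton and some orientations from equality tests of regression coefficients. Their algorithm needs exponentially many tests and no hidden confounding, and their faithfulness assumption can fail for almost all parameter values. We give a necessary and sufficient graphical criterion for the invariance of a regression coefficient, which yields a faithfulness assumption that holds almost everywhere. We then recover the skeleton and sound orientations with $O(p^{d+5})$ coefficient tests, where $p$ is the number of observed variables and $d$ bounds the out-degree of the difference DAG. The causal graphs may be dense, noise variances may change, and variables that are not intervened on may be confounded. When one causal graph contains the other, $O_d(p^{\lfloor d/2\rfloor+5})$ tests suffice, and this exponent is optimal up to an additive constant. In that case, adding tests of residual variances makes the orientations complete.

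## 1 Introduction

When a system is observed under two conditions, the question is often which of its direct effects have changed. The answer can be simple even when the system is not.

Consider a gene network measured with and without a drug. The network may be dense and partly unobserved, while the drug alters the mechanisms of only three genes. Each gene then has at most three outgoing edges that change. The cost of finding these edges should depend on this number, and not on the density of the network.

Bystrova and Devijver (2026) address the problem with LDiffPC, which tests whether regression coefficients agree across environments. Their Theorem 1 states that, under *diff-faithfulness* and with perfect tests, LDiffPC finds the skeleton of the difference DAG and makes no wrong orientation. The result has three limitations. Diff-faithfulness fails almost everywhere on a chain of three nodes. The algorithm performs at least $2^{p-2}$ tests as soon as one edge changes. Finally, all common causes must be observed.

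We improve the theorem in these three respects, using the same kind of test. We first determine exactly which parameters a regression coefficient depends on. This tells us how a conditioning set can be shrunk or grown without losing an invariance, so that an algorithm has to guess only the changed children of one node. Shrinking alone gives the exponent $d$. For nested graphs, shrinking and growing can meet in the middle, which gives $d/2$. The main difficulty is that growing needs a suitable starting set for each node, while the causal order is unknown. We show that each node whose adjacencies have been resolved supplies starting sets for the nodes directly below it.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the graphical criterion, and Section 5 the algorithms and main theorems. Section 6 treats testing and Section 7 concludes. The proofs are in the appendix.

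## 2 Related work

Besides LDiffPC, the closest method is DCI (Wang et al., 2018). It finds the skeleton from coefficient equalities, and it uses residual variances to orient the edges at nodes with invariant noise variance. Its search is exponential in the number of rows in which the two precision matrices differ. A single changed edge can make this number equal to $p$, and Wang et al. ask whether the number of tests can be reduced. Ruer et al. (2026) extend both methods to time series. They note that the analysis of LDiffPC needs invariance to be symmetric, and they replace diff-faithfulness by an adjacency condition and an orientation condition. Their search is still exhaustive.

Other methods use differences of precision matrices. Ghoshal et al. (2019) assume invariant noise variances. Malik et al. (2024) obtain an efficient algorithm under conditions on the topological layers of the difference. Varıcı et al. (2021) locate intervention targets with a search that is exponential in the worst case.

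We borrow several ideas from the study of a single distribution. Geiger et al. (1990) and Shachter (1998) use auxiliary parents to decide which mechanisms affect a conditional law. Our criterion refines this to one coefficient and one parameter. Growing and shrinking a conditioning set goes back to Margaritis and Thrun (1999). Mokhtarian et al. (2020) save tests by eliminating variables, and Shiragur et al. (2024) by building ancestral sets; see also Franquesa Monés et al. (2026). Our collider rule is the conservative rule of Ramsey et al. (2006). Ghassami et al. (2017) use the asymmetry of regression invariance for orientation.

## 3 Preliminaries on difference DAGs

### 3.1 The two SCMs

Let $V$ be a finite set of nodes and $O\subseteq V$ the observed ones, with $p=|O|$. In environment $e\in\{1,2\}$,
$$X_v=\sum_a b^e_{av}X_a+\varepsilon_v\qquad(v\in V),$$
where the noises are centered and uncorrelated, with variances $\omega^e_v>0$. The graph $\mathcal G^e$ contains $a\to v$ when $b^e_{av}\ne0$.

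**Assumption 1 (Common order).** The graph $\mathcal G=\mathcal G^1\cup\mathcal G^2$ is acyclic.

Fix a topological order $\prec$ of $\mathcal G$, which the algorithms do not know. Every node counts as its own ancestor and descendant. A subset of $O$ is *closed* if it contains all observed $\mathcal G$-ancestors of its members. We write $A+u$ for $A\cup\{u\}$ and $A-u$ for $A\setminus\{u\}$.

The model is *nested* if one of $\mathcal G^1,\mathcal G^2$ contains the other. This holds whenever edges are deleted in at most one environment, for instance when the other is a control. Ruer et al. (2026, Assumption 8) use this condition in root cause analysis.

### 3.2 The difference DAG

The *difference DAG* $\mathcal D$ contains $a\to v$ when $b^1_{av}\ne b^2_{av}$. Let $N=\{v:\omega_v^1\ne\omega_v^2\}$. The coefficients indexed by $\mathcal D$ and the variances indexed by $N$ are the *changed parameters*. Both $b_{av}$ and $\omega_v$ are said to be *located at* $v$. A *target* is a node at which a changed parameter is located. We replace causal sufficiency by a weaker condition.

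**Assumption 2 (Observed targets).** Every target is observed, and so are its parents in $\mathcal G$.

We therefore regard $\mathcal D$ as a graph on $O$. Throughout, $1\le d<p$ is a given bound on its out-degree. Any bound on the number of targets will do. We place no bound on its in-degree or on the degrees of $\mathcal G$.

The tuple $(\mathcal G^1,\mathcal G^2,\mathcal D,N)$ is the *configuration*. Its parameter space has one coordinate for each unchanged parameter. A changed parameter has one coordinate for each environment in which it occurs. "Almost everywhere" refers to Lebesgue measure on this space.

## 4 Difference DAGs and conditional equalities

### 4.1 Equalities of coefficients

Let $r^e_{ij\cdot Z}$ be the coefficient of $X_i$ in the regression of $X_j$ on $X_i$ and $X_Z$. Let $s^e_{j\cdot Z}$ be the residual variance of $X_j$ regressed on $X_Z$. Such a quantity is *invariant* if its values in the two environments agree. Two examples show why LDiffPC and its assumption need to be revised.

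**Example 1.** Take $1\to2\to3$ with unit noise variances. Suppose the first coefficient changes from $a$ to $a'$, while the second remains $c\ne0$. In the sense of Bystrova and Devijver, the empty set diff-separates 2 and 3 in both directions. Indeed $r_{23\cdot\emptyset}=c$ is invariant, but
$$r^1_{32\cdot\emptyset}=\frac{c(a^2+1)}{c^2(a^2+1)+1}$$
differs from $r^2_{32\cdot\emptyset}$ unless $a'=-a$. Their diff-faithfulness therefore fails almost everywhere.

**Example 2.** Let $\mathcal G^1$ consist of $1\to2$ and $\mathcal G^2$ of $2\to3$, as in Figure 2(b) of their paper. Then $X_1$ and $X_3$ are uncorrelated in both environments. LDiffPC stores the empty separating set and returns $1\to2\leftarrow3$, which is wrong for every choice of parameters. The orientation condition of Ruer et al. also fails here.

### 4.2 Exact diff-separation

Add to $\mathcal G^e$ a noise node $\varepsilon_v$ and an edge $\varepsilon_v\to v$ for each $v$. Walks may repeat nodes and edges and may have length zero. A noise node may occur only at the start of a walk. A walk is *active given* $W\subseteq V$ if its colliders lie in $W$, while its non-colliders and endpoints do not. We write $\alpha\sim x\mid W$ if there is an active walk from $\alpha$ to $x\in V$. For $\alpha\ne x$, this is the usual d-connection.

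**Definition 1 (Involved parameter).** Associate with $\omega_v$ the pair $(\varepsilon_v,\varepsilon_v)$, and with $b_{av}$ the two pairs $(\varepsilon_v,a)$ and $(a,\varepsilon_v)$. The coefficient $r_{ij\cdot Z}$ *involves* a parameter of $\mathcal G^e$ if one of its pairs $(\alpha,\alpha')$ satisfies, in $\mathcal G^e$,
$$\alpha\sim i\mid Z\qquad\text{and}\qquad\alpha'\sim j\mid Z+i .$$

**Definition 2 (Exact diff-separation).** A set $Z$ *exactly diff-separates* $i$ from $j$ if $r_{ij\cdot Z}$ involves no changed parameter in either $\mathcal G^1$ or $\mathcal G^2$.

This relation is not symmetric in $i$ and $j$. It can be checked with two reachability searches in each graph.

**Proposition 1.** *If $Z$ exactly diff-separates $i$ from $j$, then $r_{ij\cdot Z}$ is invariant for all parameter values. Otherwise it is invariant only on a null set.*

**Proposition 2.** *The same dichotomy holds for $s_{j\cdot Z}$. The second case occurs exactly when, in some $\mathcal G^e$, there is a node $v$ with $\varepsilon_v\sim j\mid Z$ such that either $v\in N$ or some edge $a\to v$ of $\mathcal D\cap\mathcal G^e$ has $a\notin Z$.*

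### 4.3 Faithfulness

**Assumption 3 (Exact diff-faithfulness).** For observed $i,j,Z$, the coefficient $r_{ij\cdot Z}$ is invariant only if $Z$ exactly diff-separates $i$ from $j$.

The next assumption is needed only when residual variances are tested.

**Assumption 4.** For observed $j,Z$, the variance $s_{j\cdot Z}$ is invariant only if it is invariant for all parameter values.

There are finitely many tests. By Propositions 1 and 2, both assumptions therefore hold almost everywhere in every configuration.

## 5 A constraint-based approach with few tests

In the lemmas of this section, Assumptions 1–3 hold and all tests are answered correctly. A *witness* for a pair $\{i,j\}$ is an observed set $Z$ such that $r_{ij\cdot Z}$ or $r_{ji\cdot Z}$ is invariant.

**Lemma 1.** *(a) Nodes adjacent in $\mathcal D$ have no witness.*

*(b) In a nested model, let $i-k-j$ be a path in $\mathcal D$ and let $Z$ be a witness for $\{i,j\}$. Then $k\in Z$ if and only if $k$ is a non-collider on this path.*

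Our algorithms start from the complete undirected graph $H$ on $O$. Whenever a coefficient test finds an equality, they record the witness and delete the corresponding edge from $H$.

Fix $u\in O$ and $A\subseteq O-u$. A node $k\in O-u$ is *stable* if $r_{uk\cdot A-k}$ is invariant. Let $A^+$ be the union of $A$ and all stable nodes. Write $\mathrm{Fa}^e(v)$ for the set formed by $v$ and its parents in $\mathcal G^e$. The following property is the one our searches preserve.

**Definition 3 (Safe set).** A node $v$ is *exposed by $A$* in $\mathcal G^e$ if $v\in N$ or some edge $a\to v$ of $\mathcal D\cap\mathcal G^e$ has $a\notin A$. The set $A$ is *safe for $u$* if, in each $\mathcal G^e$, every exposed $v$ with $\varepsilon_v\sim u\mid A$ satisfies $\mathrm{Fa}^e(v)\subseteq A+u$.

**Lemma 2.** *(a) If $A+u$ is closed, then $A$ is safe.*

*(b) If $A$ is safe and $k\in A$ is stable, then $A-k$ is safe.*

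*(c) If $A$ is safe and $t\in A$ is the last node of $A+u$, then $A-t$ is safe. Moreover, $t$ is stable unless it is a $\mathcal D$-child of $u$.*

*(d) If $A$ is safe and the model is nested, then $A^++u$ is closed. If also $A^+=A\ne O-u$, then the first observed node outside $A+u$ is a $\mathcal D$-child of $u$.*

The lemma suggests two routines. Each takes a list $\tau$ of guesses for $\mathcal D$-children of $u$, and each uses $O(p^2)$ tests.

- **Shrink$(u,A,\tau,F)$.** Test every node of $A$. If some node outside the protected set $F$ is stable, delete one such node and repeat. If there is none, delete the next entry of $\tau$ and repeat. When neither step is available, return $A$. By default $F=\emptyset$.
- **Grow$(u,A,\tau)$.** Replace $A$ by $A^+$ until it no longer changes. Then add the next entry of $\tau$ and repeat. Stop when neither step is available.

Note that Shrink deletes stable nodes one at a time, whereas Grow adds them simultaneously.

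**Lemma 3.** *Let $A$ be safe for $u$, and let $j\in A+u$ satisfy $j\succeq u$. Let $\tau$ list, in decreasing order, the $\mathcal D$-children of $u$ in $A$ that follow $j$. Suppose that every member of $F\subseteq A$ that follows $j$ belongs to $\tau$. Then Shrink$(u,A,\tau,F)$ returns a safe set with no node after $j$.*

*If $j\neq u$ is not a $\mathcal D$-child of $u$, the run records a witness for $\{u,j\}$. If moreover $j\in F$, it records one that consists of predecessors of $j$ and contains every member of $F$ preceding $j$.*

**Lemma 4.** *Suppose the model is nested. Let $c_1\prec\dots\prec c_n$ be the $\mathcal D$-children of $u$, and let $A$ be a safe set containing none of them. In Grow$(u,A,(c_1,\dots,c_i))$, the current set together with $u$ is closed after every update. At the end it contains every observed node preceding $c_{i+1}$, or all of $O$ if $i=n$.*

Both algorithms finish with the following step.

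**Orient.** Mark an unshielded triple $i-k-j$ of $H$ as a collider if no recorded witness for $\{i,j\}$ contains $k$. Mark it as a non-collider if all of them do. Orient the marked colliders. Then apply Meek's first three rules, treating a triple as a non-collider only if it is so marked.

> **Algorithm 1 (general models)**
> 1. For every $u\in O$, every $F\subseteq O-u$ with $|F|\le2$, and every list $\tau$ of at most $d$ nodes of $O-u$, run Shrink$(u,O-u,\tau,F)$.
> 2. Orient.

To halve the exponent we need, for each $u$, a closed set that contains $u$ and none of its $\mathcal D$-children. We obtain it from a run of Grow for an earlier node $w$. That run needs all the $\mathcal D$-children of $w$, so we first confine them to a short list.

Let $\mathrm{Cand}(w)$ be the set of neighbors $t$ of $w$ in $H$ with the following property: for every other neighbor $a$ of $w$, every recorded witness for $\{a,t\}$ contains $w$.

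**Lemma 5.** *Suppose the model is nested, and that $w$ and its $\mathcal D$-parents have the same neighbors in $H$ as in $\mathcal D$. Then $\mathrm{Cand}(w)$ contains every $\mathcal D$-child of $w$ and has at most $2d$ elements.*

Put $m=\lfloor d/2\rfloor$. The routine **Explore$(u,A)$** runs Shrink from $A$ with the empty list. It also runs Grow$(u,A,\tau)$ for every list $\tau$ of at most $m$ nodes of $O-u$. Each of these runs starts from its own copy of $A$.

> **Algorithm 2 (nested models)**
> 1. For every $u\in O$, run Explore$(u,\emptyset)$, and run Shrink$(u,O-u,\tau)$ for every list $\tau$ of at most $m$ nodes of $O-u$.
> 2. Repeat $p$ times. For every $w$ with $|\mathrm{Cand}(w)|\le2d$ and every list $\tau$ of at most $d$ members of $\mathrm{Cand}(w)$:
>    - let $A$ be the output of Shrink$(w,O-w,\text{reverse of }\tau)$;
>    - run Grow$(w,A,\tau)$;
>    - for each node $u$ added in this run, let $A_u$ be the current set just after the update that added $u$, and run Explore$(u,A_u+w-u)$.
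> 3. Orient.

The algorithm never has to decide which guesses were right. By Lemma 1(a), a wrong guess cannot delete a true edge.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $\mathcal D$ has out-degree at most $d$, and that equality tests of regression coefficients are answered correctly.*

1. *Algorithm 1 returns the skeleton of $\mathcal D$, and all its arrows belong to $\mathcal D$. It uses $O(p^{d+5})$ tests.*
2. *If the model is nested, Algorithm 2 returns the CPDAG of $\mathcal D$: its skeleton, with all orientations common to its Markov equivalence class. It uses $O\big((2d)^d\,p^{\lfloor d/2\rfloor+5}\big)$ tests.*

The factor $1/2$ in the exponent cannot be lowered, even with more kinds of tests and an easier class of models.

**Proposition 3.** *Let $\ell=\lfloor(d-1)/2\rfloor\ge1$ and $p\ge2\ell+3$. Consider the models with $V=O$, $\mathcal G^1=\mathcal G^2$, $N=\emptyset$ and $\mathcal D$ of out-degree at most $d$ that satisfy Assumptions 1–4. Suppose an adaptive randomized algorithm finds the skeleton of $\mathcal D$ with probability at least $2/3$ in each of them. It may test coefficient equalities, variance equalities, and the vanishing of partial correlations in either environment. Then its worst-case number of tests is at least*
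$$\frac15\Big(\frac{p-1}{2\ell}\Big)^{\ell}.$$

We can also orient edges that the CPDAG leaves undirected. Call a node $v$ *free* if $v\in N$ and every edge of $\mathcal G$ into $v$ lies in $\mathcal D$. Call $A\subseteq O-v$ a *certificate* for $v$ if one of the following holds:

- $s_{v\cdot A}$ is invariant, which is the test used by DCI;
- for some $i\in A$, the coefficient $r_{iv\cdot A-i}$ is invariant and $r_{vi\cdot A-i}$ is not.

**Completion.** For every $v\in O$ and every list $\tau$ of at most $d$ nodes, check whether Shrink$(v,O-v,\tau)$ returns a certificate. After Algorithm 2, use only lists from $\mathrm{Cand}(v)$. If certificates for $v$ are found, direct into $v$ the edges from neighbors that lie in at least one of them, and direct its other edges away from $v$.

**Theorem 2.** *Add Assumption 4 and correct variance tests to the hypotheses of Theorem 1. Completion stays within the same bounds on the number of tests, and the following hold.*

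1. *It correctly orients every edge with a non-free endpoint, and it makes no error. In particular, it recovers $\mathcal D$ entirely when the noise variances are invariant.*
2. *Suppose the model is nested. Let $\mathcal K$ be the set of DAGs that are Markov equivalent to $\mathcal D$ and agree with it on every edge with a non-free endpoint. Meek's four rules then orient exactly the edges on which all members of $\mathcal K$ agree. Each member of $\mathcal K$ is the difference DAG of a nested model that satisfies Assumptions 1–4 and gives the same answer to every equality test. It is also the difference DAG of a model with the same two covariance matrices as the true one.*

For nested models, the equality tests thus determine no further orientation. Here $d$ serves only to limit the search, and is not used as prior information about directions.

**Example 3.** Assumption 2 cannot simply be dropped. Take $1\to2\to3$ with a hidden common parent of 2 and 3, and let only $b_{12}$ change. Compare this with the complete DAG on $1\prec2\prec3$ in which only $b_{12}$ and $b_{13}$ change. By Proposition 1, in both models the only coefficients that are invariant outside a null set are $r_{23\cdot1}$ and $r_{32\cdot1}$. Yet the two difference DAGs have different skeletons.

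## 6 Testing the equalities

Any consistent test can be used. For example, suppose the variables have finite fourth moments, and let $n$ be the smaller of the two i.i.d. sample sizes. Declare an equality when the two least squares estimates differ by at most $n^{-1/4}$. For a fixed model, each of the finitely many estimates has error $O_P(n^{-1/2})$. All answers are therefore correct with probability tending to one, and on that event the conclusions of Theorems 1 and 2 hold.

A variance test can itself be carried out as a coefficient test. Draw independent noise $\eta$ of unit variance, and regress $X_j$ on $X_Z$ and $X_j+\eta$. The coefficient of $X_j+\eta$ is $s_{j\cdot Z}/(1+s_{j\cdot Z})$.

## 7 Conclusion

The guarantee sought by LDiffPC can be obtained for almost all parameters, with hidden confounding away from the targets, and with polynomially many tests when the difference has bounded out-degree. For nested models and fixed $d$, the optimal number of tests is $p^{d/2+O(1)}$.

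Some questions remain open. For models that are not nested, our bounds on the exponent differ by a factor of about two. Our completeness result needs nested graphs and variance tests. We also do not treat confounded targets, for which Example 3 shows that a coarser output is necessary.

---

# Supplementary Material

We use three published results.

- In a linear DAG model, a partial covariance vanishes for all parameter values if and only if the corresponding d-separation holds (Spirtes et al., 1998).
- Starting from the skeleton and the v-structures, Meek's first three rules give the CPDAG. Given further correct orientations, his four rules give exactly the orientations common to the equivalent DAGs that respect them (Meek, 1995).
- Two Markov equivalent DAGs are joined by a sequence of covered reversals in which only the edges where they differ are reversed (Chickering, 1995). An edge $a\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(a)+a$. Reversing it preserves acyclicity.

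## A Proofs of Propositions 1 and 2

Only second moments matter, so we may take the noises to be Gaussian. We first work in one graph $\mathcal G^e$, and show that $r=r_{ij\cdot Z}$ depends on a parameter if and only if it involves that parameter.

Take moments under the conditional law given $X_i=1$ and $X_Z=0$, so that $r=\mathbb EX_j$. Identifying each node with its variable, put
$$\mu_\alpha=\mathbb E\alpha,\qquad c_\alpha=\operatorname{Cov}(\alpha,X_j),\qquad C_{\alpha\beta}=\operatorname{Cov}(\alpha,\beta).$$
These are rational functions of the parameters. The mean $\mu_\alpha$ is a positive multiple of the partial covariance of $\alpha$ and $X_i$ given $X_Z$. Hence
$$\mu_\alpha\not\equiv0\iff\alpha\sim i\mid Z,\qquad c_\alpha\not\equiv0\iff\alpha\sim j\mid Z+i.\tag{1}$$
To apply the cited result to $\alpha=\varepsilon_v$, split $\varepsilon_v$ into two independent summands and treat one as a new root variable. Its covariances with $X$ are proportional to those of $\varepsilon_v$.

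Write $\varepsilon=\varepsilon_v$, regarded as a linear function of $X$ at the current parameter value, and $\omega=\omega_v$. For a polynomial $\phi$ and a linear function $Y$ of $X$, Gaussian integration by parts gives
$$\operatorname{Cov}(Y,\phi(\varepsilon,X_a))=\operatorname{Cov}(Y,\varepsilon)\,\mathbb E\partial_1\phi+\operatorname{Cov}(Y,X_a)\,\mathbb E\partial_2\phi.\tag{2}$$

*Variances.* Replacing $1/\omega$ by $1/\omega-t$ multiplies the density by $\exp(t\varepsilon^2/2)$, up to normalization. Thus
$$r'(0)=\operatorname{Cov}(X_j,\varepsilon^2/2)=c_\varepsilon\mu_\varepsilon .$$
By (1), this vanishes identically exactly when $\omega_v$ is not involved.

*Coefficients.* Replacing $b_{av}$ by $b_{av}+t$ multiplies the density by $\exp(tf-t^2g/2)$, up to normalization, where $f=\varepsilon X_a/\omega$ and $g=X_a^2/\omega$. Therefore
$$r'(0)=\operatorname{Cov}(X_j,f),\qquad r''(0)=\operatorname{Cov}\big(X_j,(f-\mathbb Ef)^2\big)-\operatorname{Cov}(X_j,g).$$
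Using (2), we obtain
$$\omega\,r'(0)=c_\varepsilon\mu_a+c_a\mu_\varepsilon,\tag{3}$$
$$\tfrac12\omega^2r''(0)=C_{\varepsilon a}(c_\varepsilon\mu_a+c_a\mu_\varepsilon)+c_\varepsilon\mu_\varepsilon C_{aa}-c_a\mu_a(\omega-C_{\varepsilon\varepsilon}).\tag{4}$$

If $b_{av}$ is not involved, both products in (3) vanish identically. If it is involved, choose a parameter value at which one of them is nonzero, and suppose that $r'(0)=0$ there. The two products then have opposite signs, so $c_\varepsilon\mu_\varepsilon c_a\mu_a<0$. We have $C_{aa}>0$ because $c_a\ne0$, and $C_{\varepsilon\varepsilon}\le\omega$ because conditioning cannot increase a Gaussian variance. In (4), the first term is zero, the second is nonzero, and the third is zero or has the sign of the second. Hence $r''(0)\ne0$, and $r$ depends on $b_{av}$.

*Two environments.* Suppose that neither $r^1$ nor $r^2$ depends on a changed parameter. Set every changed coefficient to zero and every changed variance to one. This alters neither value and makes the two models identical, so $r^1=r^2$.

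Conversely, suppose that $r^1$, say, depends on a changed parameter. That coordinate does not occur in $r^2$. So $r^1-r^2$ is a nonzero rational function, and its zero set is null. This proves Proposition 1.

For Proposition 2, condition on $X_Z=0$ instead, so that $s_{j\cdot Z}=\mathbb EX_j^2$. The same two perturbations give the derivatives $c_\varepsilon^2$ and $2c_\varepsilon c_a/\omega$. If $a\in Z$, then $c_a=0$. If $a\notin Z$ and $\varepsilon_v\sim j\mid Z$, then replacing the first edge of the walk by $a\to v$ shows that $a\sim j\mid Z$. Thus $s_{j\cdot Z}$ depends on $\omega_v$ exactly when $\varepsilon_v\sim j\mid Z$, and on $b_{av}$ exactly when in addition $a\notin Z$. The argument for two environments is unchanged. ∎

## B Proofs of Lemmas 1–5

By Proposition 1 and Assumption 3, an observed coefficient is invariant exactly when it involves no changed parameter. In a nested model it suffices to check this in $\mathcal G$, because $\mathcal G$ is one of the two graphs and contains every walk of the other.

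The following facts hold in each $\mathcal G^e$.

- **(W1)** Every node on an active walk from $\alpha$ to $x$ given $W$ is an ancestor of $W\cup\{\alpha,x\}$. In particular, $\varepsilon_v\sim x\mid W$ implies that $v$ is an ancestor of $W+x$.
- **(W2)** If $\varepsilon_v\sim x\mid W$ and $a\notin W$ is a parent of $v$, then $a\sim x\mid W$.
- **(W3)** If $a$ is a parent of $v$, $a\sim x\mid W$, and $v$ is an ancestor of $W+x$, then $\varepsilon_v\sim x\mid W$.
- **(W4)** If $\mathrm{Fa}^e(v)\subseteq W$, then neither $\varepsilon_v$ nor a parent of $v$ is connected to any node of $V$ given $W$.

For (W1), follow the arrows along the walk until a collider or an endpoint is reached. For (W2), replace the first edge. For (W3), follow a shortest directed path from $v$ to $W+x$. If it ends at $x$, we are done. Otherwise return along it to $v$, step to $a$, and continue along the given walk. For (W4), an active walk from $\varepsilon_v$ must have $v$ as a collider, and it is then blocked at the next node.

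**Proof of Lemma 1.** (a) If $i\to j$ is in $\mathcal D$, then $r_{ij\cdot Z}$ involves $b_{ij}$ through the pair $(i,\varepsilon_j)$. If $j\to i$ is in $\mathcal D$, it involves $b_{ji}$ through $(\varepsilon_i,j)$.

(b) We may assume that $r_{ij\cdot Z}$ is invariant. If $k\in Z$ is a collider, then $b_{jk}$ is involved through $(\varepsilon_k,j)$, by the walk $\varepsilon_k\to k\leftarrow i$.

Suppose that $k\notin Z$ is a non-collider. It is adjacent to both $i$ and $j$, and hence connected to both. If $k\to j$, then $b_{kj}$ is involved through $(k,\varepsilon_j)$. If $k\to i$, then $b_{ki}$ is involved through $(\varepsilon_i,k)$. Each case contradicts invariance. ∎

**Proof of Lemma 2.** Note first that if $r_{uk\cdot Z}$ involves a changed parameter located at $v$, then $v$ is exposed by $Z$. By (W1), $v$ is also an ancestor of $Z+u+k$. In parts (a)–(c) we work in a fixed $\mathcal G^e$.

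(a) An exposed node $v$ is a target, so $\mathrm{Fa}^e(v)\subseteq O$ by Assumption 2. If $\varepsilon_v\sim u\mid A$, then by (W1) all these nodes are ancestors of $A+u$. Since $A+u$ is closed, they belong to it.

(b) Put $Z=A-k$. Let $v$ be exposed by $Z$, with $\varepsilon_v\sim u\mid Z$. Suppose that $\varepsilon_v\sim k\mid Z+u$. Then $r_{uk\cdot Z}$ involves:

- the variance $\omega_v$;
- the coefficient $b_{av}$ for every parent $a\notin Z+u$, by (W2);
- the coefficient $b_{uv}$, if $u$ is a parent, through $(u,\varepsilon_v)$.

Since $v$ is exposed, one of these parameters is changed. This contradicts the stability of $k$, so $\varepsilon_v\not\sim k\mid Z+u$.

Take an active walk from $\varepsilon_v$ to $u$ given $Z$, stopped at its first visit to $u$. It avoids $k$, because an initial segment ending at $k$ would be active given $Z+u$. Hence $\varepsilon_v\sim u\mid A$.

The relation $\varepsilon_v\not\sim k\mid Z+u$ also shows that $k\ne v$, and by (W1) and (W3) that $k$ is not a parent of $v$. Thus $v$ is exposed by $A$. Safety of $A$ gives $\mathrm{Fa}^e(v)\subseteq A+u$, and therefore $\mathrm{Fa}^e(v)\subseteq Z+u$.

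(c) Put $Z=A-t$. The node $t$ is not an ancestor of $Z+u$. If $\varepsilon_v\sim u\mid Z$, then by (W1) the walk avoids $t$ and $t\notin\mathrm{Fa}^e(v)$. Safety of $Z$ follows as at the end of (b).

Now suppose that $r_{ut\cdot Z}$ involves a changed parameter located at $v$, through $(\alpha,\alpha')$. Then $v\preceq t$, so all parents of $v$ precede $t$. By (W1), the walk from $\alpha$ to $u$ avoids $t$, and hence $\alpha\sim u\mid A$. Using (W3) if $\alpha$ is a parent of $v$, we get $\varepsilon_v\sim u\mid A$. As $v$ is exposed by $A$, it follows that $\mathrm{Fa}^e(v)\subseteq A+u$.

If $v\ne t$, then $\mathrm{Fa}^e(v)\subseteq Z+u$, and (W4) contradicts $\alpha'\sim t\mid Z+u$. So $v=t$, and (W1) excludes $\alpha=\varepsilon_t$. Thus $\alpha$ is a parent of $t$ that lies in $A+u$ but not in $Z$. This forces $\alpha=u$, and the changed parameter is $b_{ut}$.

(d) We work in $\mathcal G$. Let $k\in O\setminus(A+u)$ be unstable. Then $r_{uk\cdot A}$ involves a changed parameter located at some $v$, through a pair $(\alpha,\alpha')$.

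Suppose that $v$ is an ancestor of $A+u$. Then $\varepsilon_v\sim u\mid A$, by (W3) if necessary. Safety gives $\mathrm{Fa}(v)\subseteq A+u$, and (W4) contradicts $\alpha'\sim k\mid A+u$. Hence no descendant of $v$ lies in $A+u$.

By (W1), $\alpha\ne\varepsilon_v$. So the pair is $(a,\varepsilon_v)$ for an edge $a\to v$ of $\mathcal D$ with $a\sim u\mid A$. The active walk from $\varepsilon_v$ to $k$ has no collider, since its first collider would be a descendant of $v$ in $A+u$. Thus $k$ is a descendant of $v$.

Conversely, the same pair shows that every observed descendant of $v$ is unstable. In particular, every observed descendant of $k$ lies outside $A^++u$. This set is therefore closed.

Finally, suppose that $A^+=A$, and let $k$ be the first observed node outside $A+u$. The nodes $v$ and $a$ found above are observed by Assumption 2. Since $v\preceq k$ and $v\notin A+u$, we have $v=k$. Since $a\prec k$ and $a\notin A$, we have $a=u$. ∎

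**Proof of Lemma 3.** By Lemma 1(a), a $\mathcal D$-child of $u$ is never stable, so it can be deleted only as an entry of $\tau$. Deleting a stable node preserves safety by Lemma 2(b).

Suppose that no unprotected node is stable and that the last remaining node $t$ follows $j$. By Lemma 2(c), $t$ is either a $\mathcal D$-child of $u$ or stable, and in the latter case it is protected. In both cases $t\in\tau$. Since $\tau$ is decreasing, $t$ is its next entry, and deleting it preserves safety by Lemma 2(c). If instead no remaining node follows $j$, then $\tau$ is exhausted. The run therefore ends with a safe set that has no node after $j$.

Let $j\ne u$ not be a $\mathcal D$-child of $u$. If $j$ was deleted, it was stable, and a witness was recorded. Otherwise it is the last node of the final set $A'$. By Lemma 2(c), the last pass then records the witness $A'-j$. This case always occurs when $j\in F$, and $A'-j$ has the stated properties. ∎

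**Proof of Lemma 4.** By Lemma 2(d), each replacement of $A$ by $A^+$ makes $A+u$ closed. By Lemma 2(a), the new set is safe. By Lemma 1(a), no $\mathcal D$-child of $u$ is added in such a step.

When $A^+=A\neq O-u$, the first missing observed node is a $\mathcal D$-child of $u$ by Lemma 2(d). It is thus the first of $c_1,\dots,c_n$ not yet added. All its observed predecessors are present, so adding it keeps $A+u$ closed. Both claims follow by induction. ∎

**Proof of Lemma 5.** If $t$ is a $\mathcal D$-child of $w$, then $w$ is a non-collider on every path $a-w\to t$ of $\mathcal D$. Lemma 1(b) gives $t\in\mathrm{Cand}(w)$.

If $w$ has $\mathcal D$-parents, let $a$ be the first one, and let $t$ be another. If $t$ is not adjacent to $a$ in $\mathcal D$, then a witness for $\{a,t\}$ has been recorded. It omits $w$ by Lemma 1(b), so $t\notin\mathrm{Cand}(w)$. If $t$ is adjacent to $a$, it is one of at most $d-1$ $\mathcal D$-children of $a$ other than $w$. Hence $\mathrm{Cand}(w)$ contains at most $d$ parents and at most $d$ children of $w$. ∎

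## C Proof of Theorem 1

By Lemma 1(a), neither algorithm deletes an edge of $\mathcal D$. By Lemma 2(a), the set $O-u$ is safe for every $u$.

**Part 1.** Let $u\prec j$ be nonadjacent in $\mathcal D$. The list in Lemma 3 has at most $d$ entries, so the algorithm tries it and deletes $u-j$. The skeleton is therefore correct.

Let $u-k-j$ be an unshielded triple, with $u\prec j$. It is a collider exactly when $k\succ j$, and in that case $k$ belongs to the list of Lemma 3. The lemma thus applies with $F=\{j,k\}$. It provides a recorded witness that contains $k$ exactly when the triple is a non-collider. Consequently every mark is correct.

Meek's three rules use only acyclicity and known non-colliders, so all orientations are correct. There are $O(p^{d+3})$ runs, each using $O(p^2)$ tests.

**Part 2.** Call $u$ *settled* once a witness has been recorded for every pair $\{u,j\}$ such that $j\succ u$ is observed and not a $\mathcal D$-child of $u$. Call $A$ a *start* for $u$ if $A+u$ is closed and contains no $\mathcal D$-child of $u$.

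*Step 1: line 1, together with Explore$(u,A)$ for a start $A$, settles $u$.* Let $j\succ u$ be observed and not a $\mathcal D$-child of $u$. If at most $m$ $\mathcal D$-children of $u$ follow $j$, then line 1 finds a witness by Lemma 3.

Otherwise at most $d-m-1\le m$ of them precede $j$. If $j\in A$, the run of Shrink with the empty list finds a witness by Lemma 3. If $j\notin A$, consider the run of Grow whose list consists of the $\mathcal D$-children preceding $j$, in increasing order. By Lemma 4, it adds $j$. Since $j$ is not in the list, it is added as a stable node, and a witness is recorded.

*Step 2: after $q$ rounds of line 2, the first $q$ observed nodes are settled.* We argue by induction. Let $u$ be the $q$-th observed node, and suppose that all earlier ones are settled. If $u$ has no observed proper ancestor, then $\emptyset$ is a start and line 1 has settled $u$.

Otherwise choose an observed $w\neq u$ with a directed path to $u$ whose interior nodes, if any, are hidden. All observed nodes up to $w$ are settled, so their neighbors in $H$ are correct. By Lemma 5, round $q$ processes $w$ with $\tau$ equal to its $\mathcal D$-children in increasing order.

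Apply Lemma 3 with $w$ in the roles of both $u$ and $j$. It shows that Shrink returns a set of predecessors of $w$ that is safe for $w$. By Lemma 4, the ensuing run of Grow reaches all of $O-w$. In particular it adds $u$, and $A_u+w$ is closed.

It remains to check that $A_u+w$ contains no $\mathcal D$-child $t$ of $u$. Let $B$ be the current set just before the update that adds $u$. Either $B$ consists of predecessors of $w$, or $B+w$ is closed and omits $u$. In both cases $t\notin B+w$.

If $u$ is added as an entry of $\tau$, nothing else is added with it. Otherwise $A_u=B^+$. The chosen path gives $u\sim w\mid B$, so $r_{wt\cdot B}$ involves $b_{ut}$ through $(u,\varepsilon_t)$. Thus $t\notin B^+$.

Hence $A_u+w-u$ is a start for $u$, and Step 1 completes the induction.

*Step 3: orientation and count.* After $p$ rounds the skeleton is correct. By Lemma 1(b), every unshielded triple receives its correct mark, so Meek's rules return the CPDAG.

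A call to Explore costs $O(p^{m+2})$ tests, and line 1 costs $O(p^{m+3})$. In line 2 there are $p$ rounds, at most $p$ choices of $w$, $O((2d)^d)$ lists, and at most $p$ choices of $u$. The total is $O((2d)^dp^{m+5})$. ∎

## D Proof of Proposition 3

Put $n=p-1$ and fix a node $u$. Let $\mathcal G^1=\mathcal G^2$ be complete, with $u$ first and the nodes of $U=O-u$ placed uniformly at random in positions $1,\dots,n$. Let $T$ consist of the first $\ell$ nodes of $U$, the last $\ell$ nodes, and the node in position $h=\lceil n/2\rceil$. The changed parameters are the $b_{ut}$ with $t\in T$, so the out-degree is $2\ell+1\le d$. Choose the parameters outside the relevant null sets, so that Assumptions 3 and 4 hold and no partial correlation vanishes.

We first show that only tests of the form $r_{uj\cdot Z}$ have answers that depend on the order. By Propositions 1 and 2, every equality with $u\in Z$ holds. Suppose that $u\notin Z$, and let $t$ be the first node of $U$. For $i\ne u$, the coefficient $r_{ij\cdot Z}$ involves $b_{ut}$ through $(\varepsilon_t,u)$, by (W3). Similarly, $s_{j\cdot Z}$ changes unless $j=u$ and $Z=\emptyset$, in which case it is invariant.

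Suppose now that $r_{uj\cdot Z}$ is invariant. Then $\varepsilon_t\not\sim j\mid Z+u$ for all $t\in T$, and in particular $j\notin T$. There are two further consequences.

- If $t\in T$ follows $j$, then by (W3) no node of $Z$ lies at or after $t$.
- If $t\in T$ precedes $j$, then $Z$ contains $t$ and every earlier node $a\in U$. Otherwise one of the walks $\varepsilon_t\to t\to j$ and $\varepsilon_t\to t\leftarrow a\to j$ would be active.

So if $j$ lies before position $h$, then $Z$ contains the first $\ell$ nodes and lies entirely before position $h$. If $j$ lies after position $h$, then $U\setminus(Z+j)$ contains the last $\ell$ nodes and lies entirely after position $h$.

Each side of position $h$ has at most $n/2$ positions. A fixed set of size $k\ge\ell$ therefore has either given property with probability at most
$$(k/n)^\ell\,2^{-(k-\ell)}\le(2\ell/n)^\ell ,$$
where we used $k/\ell\le2^{k/\ell}$. Thus each test has a default answer, from which it deviates with probability at most $2(2\ell/n)^\ell$.

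Fix the random seed of an algorithm that makes at most $q$ tests, and consider its execution under the default answers. The actual execution differs from this one with probability at most $2q(2\ell/n)^\ell$. The default output is correct with probability at most $1/\binom n{2\ell+1}\le1/4$. Averaging over seeds gives
$$\tfrac23\le\tfrac14+2q(2\ell/n)^\ell,$$
which implies the bound. ∎

## E Proof of Theorem 2

Completion makes $O(p^{d+1})$ runs of Shrink in general, and $O((2d)^dp)$ after Algorithm 2. Checking each output takes $O(p)$ tests, so the bounds are preserved.

**Part 1.** Suppose that $r_{iv\cdot Z}$ is invariant and $r_{vi\cdot Z}$ is not. In each environment these two coefficients vanish together, so $r_{iv\cdot Z}$ is nonzero in both environments. Hence $v\sim i\mid Z$ in both graphs. We use this with $Z=A-i$ in the first two of the following three claims.

*A certificate $A$ contains no $\mathcal D$-child $t$ of $v$.* Suppose that $t\in A$, and work in a graph containing $v\to t$. Then $\varepsilon_t\sim v\mid A$, so $s_{v\cdot A}$ changes by Proposition 2. If $v\sim i\mid Z$, then (W3) gives $\varepsilon_t\sim i\mid Z$, so $r_{iv\cdot Z}$ involves $b_{vt}$ through $(\varepsilon_t,v)$. Both kinds of certificate are excluded.

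*A free node $v$ has no certificate.* Every $s_{v\cdot A}$ changes, because $v\in N$. Consider an active walk from $v$ to $i$ given $Z$. If its first step goes to a child, then $\varepsilon_v\sim i\mid Z$, and $r_{iv\cdot Z}$ involves $\omega_v$. If it goes to a parent $a$, then $r_{iv\cdot Z}$ involves $b_{av}$ through $(a,\varepsilon_v)$. Both parameters are changed.

*For a non-free $v$, Completion finds a certificate containing all its $\mathcal D$-parents.* The list of its $\mathcal D$-children in decreasing order is tried; after Algorithm 2, this follows from Lemma 5. By Lemma 3, the output $A$ is a safe set of predecessors of $v$. It contains the $\mathcal D$-parents of $v$, since they are never stable. There are two cases.

Suppose first that $v\notin N$, so that $v$ is not exposed by $A$. If $s_{v\cdot A}$ changed, Proposition 2 would give an exposed node $y$ with $\varepsilon_y\sim v\mid A$ in some $\mathcal G^e$. Then $y\ne v$, and $y\prec v$ by (W1). Safety would give $\mathrm{Fa}^e(y)\subseteq A$, contradicting (W4). So $s_{v\cdot A}$ is invariant.

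Suppose next that $v\in N$. Every parent $a$ of $v$ is observed. It is never stable, because $r_{va\cdot Z}$ involves $\omega_v$ for every $Z$, by the walk $\varepsilon_v\to v\leftarrow a$. Thus $A$ contains all parents of $v$, and the regression of $X_v$ on $X_A$ is its structural equation. Since $v$ is not free, some edge $i\to v$ is unchanged. Then $r_{iv\cdot A-i}=b_{iv}$ is invariant, while $r_{vi\cdot A-i}$ is not.

The three claims prove Part 1.

**Part 2.** The statement about the four rules follows from Part 1, Theorem 1 and Meek's theorem.

Let $\mathcal F(\mathcal G,\mathcal D,N)$ be the set of pairs of covariance matrices of models whose two graphs lie in $\mathcal G$ and whose parameters agree outside $\mathcal D$ and $N$. In a nested model, the criteria of Propositions 1 and 2 depend only on $(\mathcal G,\mathcal D,N)$. The observed equalities that hold in the true model are therefore exactly those that hold throughout $\mathcal F(\mathcal G,\mathcal D,N)$.

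Take $\mathcal D'\in\mathcal K$. By Chickering's theorem, it is reached from $\mathcal D$ by covered reversals, each between two free nodes. The parents of a free node are the same in $\mathcal G$ as in $\mathcal D$. Hence the first reversed edge $a\to v$ is also covered in $\mathcal G$. Reverse it in both graphs. This preserves acyclicity, the set of free nodes, and Assumption 2.

In either direction, the equations for $a$ and $v$ parametrize an arbitrary regression of $(X_a,X_v)$ on their common parents, with an arbitrary positive definite residual covariance. None of these parameters is tied across environments, and the other equations are untouched. The reversal therefore leaves $\mathcal F$ unchanged. Iterating gives a DAG $\mathcal G'$ with
$$\mathcal F(\mathcal G',\mathcal D',N)=\mathcal F(\mathcal G,\mathcal D,N).$$

Almost every model with configuration $(\mathcal G',\mathcal G',\mathcal D',N)$ satisfies Assumptions 1–4. It thus satisfies exactly the observed equalities that hold throughout this common family, and it answers every test as the true model does.

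Finally, the true covariance pair has a representation in $\mathcal F(\mathcal G',\mathcal D',N)$. Suppose that an edge $a\to v$ of $\mathcal D'$ had equal coefficients in this representation. The other $\mathcal G'$-parents of $v$ would then form a witness for $\{a,v\}$. Since $a$ and $v$ are adjacent in $\mathcal D$, this contradicts Lemma 1(a). The difference DAG of the representation is therefore exactly $\mathcal D'$. ∎
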